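\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\kk}[1]{k\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Cameras or Quartics: What Triangle-Consistent\\ Translation Directions Certify}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust methods in global structure-from-motion trust a translation direction when it is coplanar with its neighbors on many camera triangles. We determine what this test certifies when most measurements may be wrong and the errors may be coordinated. For arbitrary bounded pools of candidate directions on a view graph with $n$ cameras and maximum degree $\Delta$, all but $\eps n\Delta^2$ of the nondegenerate coplanar triangles have one of two explanations. They are realized by one of $O_\eps(n/\Delta)$ actual camera configurations, or they use a direction on one of $O_\eps(1)$ quartic cones at an endpoint. The bounds are polynomial in $1/\eps$ and stable under noise. Degree four is optimal: an explicit formula makes every triangle of a complete tripartite graph coplanar, avoids all cubic cones, and leaves only a vanishing fraction of its directions explainable by any cameras. As a consequence, once heavily populated quartic cones are removed, one sweep of triangle voting recovers almost all well-witnessed directions unless its errors contain a large second camera configuration. This requires no initialization, no clean majority, and no gap in keypoint support.
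\end{abstract}

\section{Introduction}

Global structure-from-motion (SfM) locates cameras from the directions between them. Once rotations are synchronized, each edge $ij$ of the view graph supplies an estimate $g_{ij}$ of the line spanned by $t_i-t_j$, where $t_i\in\R^3$ is the center of camera $i$. Repeated scene structure can make many of these estimates wrong, and can make the errors agree with one another.

The simplest check that involves several edges is coplanarity. True directions satisfy
\begin{equation}\label{eq:det}
\det(g_{ij},g_{jk},g_{ki})=0
\end{equation}
on every camera triangle. This relation is used to detect outliers~\cite{aab,cyclesync}. In TriDE, Chen, Wang and Shi~\cite{tride} use it to choose among candidate directions generated from keypoint matches. Their recovery theorem assumes that keypoint support already ranks clean triangles above all others. They leave open the adversarial case, in which wrong directions are arbitrary and may be self-consistent.

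That case depends on a converse to~\eqref{eq:det}. \emph{If many triangles are coplanar, must the directions come from cameras?} A second camera configuration is one source of self-consistent errors, and no geometric test can reject it. The question is whether there are others. The answer is not evident even when every triangle passes, because coplanarity determines the shape of each triangle but does not make their scales compatible.

There are other sources. View directions as points of the projective plane, so that~\eqref{eq:det} becomes collinearity. Label three classes of cameras by points $x,y,z$ of a smooth cubic curve, and give the edges the directions $x-y$, $y-z$, $z-x$ in its group law. Every triangle passes. This example, like the known results on collinear triples, suggests that cubics are the only obstruction.

We show that the correct degree is four. Apart from directions concentrated on quartic cones at individual cameras, almost all triangle consistency comes from camera configurations. On the complete graph, for example, suppose that $\delta n^3$ triangles pass and that no camera has more than $\delta^{O(1)}n$ of its directions on one quartic cone. Then a single configuration realizes $\delta^7n^3$ of those triangles. The statement becomes false if quartics are replaced by cubics. The obstruction can be detected at one camera at a time, and removing it gives an adversarial guarantee for triangle voting.

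\section{Related Work}

Convex location solvers recover cameras exactly under adversarial corruption of a small fraction of the edges at each camera~\cite{lud,shapefit,lsz}. Triplet constraints enter location estimation in~\cite{jct}. AAB~\cite{aab} and Cycle-Sync~\cite{cyclesync} reweight edges by triangle consistency. The adversarial guarantee of~\cite{cyclesync} bounds the fraction of corrupted triangles on every edge. TriDE~\cite{tride} allows few clean triangles but needs a support gap. These guarantees all compare the data with a planted configuration. Our structure theorem has no planted configuration and describes the consistent part of any input.

In incidence geometry, point sets with many collinear triples are tied to cubic curves; see Elekes and Szab\'o~\cite{es}, Green and Tao~\cite{gt}, and the recent preprint~\cite{long}. Our problem is different. The points are indexed by edges, the triples by triangles, and the main examples lie on no curve of bounded degree. Bolker and Roth~\cite{br} found conics as the obstruction to rigidity of bipartite frameworks. Raz and Solymosi~\cite{rs} found rigid parts in dense frameworks by studying intersecting lines in space. Lemma~\ref{lem:extend} is a form of the classical fact about two families of meeting lines that they also use.

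Two general techniques are borrowed. We pass from finite configurations to generic points of varieties, as in Hrushovski~\cite{hr}. We count blow-ups and octahedra by convexity, as in Erd\H{o}s~\cite{erdos} and in the work of Gowers and Long on partial associativity~\cite{gl}. To our knowledge the quartic bound and the example attaining it are new.

This paper makes three contributions.
\begin{enumerate}[nosep]
\item It proves a noise-stable structure theorem for triangle-consistent directions, with no assumption on how the data arise (Theorems~\ref{thm:rigid} and~\ref{thm:structure}).
\item It derives an adversarial recovery guarantee for a TriDE-type sweep with an arbitrarily small constant fraction of clean witnesses (Theorem~\ref{thm:recovery}).
\item It constructs self-consistent directions that show degree four to be optimal in all three theorems (Theorem~\ref{thm:ghost}).
\end{enumerate}

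\section{Problem Setup}

Let $G$ be a graph with $n$ vertices, called cameras, and maximum degree at most $\Delta$. Each edge has a \emph{pool} of at most $b$ \emph{candidates}, which are unit vectors up to sign. A \emph{direction field} has one candidate on each edge. A \emph{candidate triangle} is a triangle of $G$ with a candidate chosen on each of its edges. There are at most $b^3n\Delta^2$ of them. Dense graphs and typical geometric graphs have order $n\Delta^2$ triangles.

A \emph{configuration} assigns locations $t_i\in\R^3$ to some of the cameras. A \emph{patch} is a configuration of at most $2\Delta$ cameras. Let $\nu(g)\in\R^{15}$ list the monomials of degree four in $g$. A \emph{quartic cone} is given by a form $Q(g)=\langle Q,\nu(g)\rangle$ with $\|Q\|=1$. Reducible forms are allowed, so planes, quadric cones and cubic cones are covered.

We work in either of two settings. The \emph{noisy setting} has parameters $\eta,\tau\in(0,\frac12]$ and $\sigma\ge0$.
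\begin{itemize}[nosep]
\item A candidate triangle is \emph{consistent} if its determinant is at most $\sigma$ in absolute value and $\|g\times g'\|\ge\eta$ for each two of its candidates.
\item A configuration \emph{realizes} a candidate $g$ on $ij$ if $t_i\ne t_j$ and $\sin\angle(g,t_i-t_j)\le\tau$. It realizes a candidate triangle if it realizes its three candidates.
\item A candidate $g$ is \emph{close} to the cone $Q$ if $|Q(g)|<\eta$.
\end{itemize}
In the \emph{exact setting}, consistent means coplanar and pairwise nonparallel, realization has $\tau=0$, and close means $Q(g)=0$.

The pools are \emph{$\kappa$-spread} if, at each camera, each quartic cone is close to candidates on at most $\kappa\Delta$ incident edges. A direction field is in \emph{general position} if no $15$ directions at one camera lie on a quartic cone. Any $14$ directions lie on such a cone. True directions are almost surely in general position when the locations have a joint density.

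\section{Triangle Voting with a Quartic Filter}

We analyze a variant of the TriDE sweep. It counts consistent triangles instead of averaging their residuals, and it draws witnesses from the neighboring pools instead of from an initial estimate.

\begin{algorithm}[H]
\caption{Filtered triangle voting}\label{alg}
\begin{algorithmic}[1]
\Require Graph $G$, candidate pools, threshold $\kappa$
\While{a quartic cone is close to candidates on more than $\kappa\Delta$ edges at some camera $i$}
\State Record the cone at $i$, and delete all candidates on edges at $i$ that are close to it.
\EndWhile
\For{each edge $ij$ with a nonempty pool}
\State Score each candidate by the number of $k$ for which it extends to a consistent triangle on $ijk$.
\State Return a candidate of maximum score.
\EndFor
\end{algorithmic}
\end{algorithm}

Each cone recorded at $i$ deletes more than $\kappa\Delta$ of the at most $b\Delta$ candidates there. Thus at most $b/\kappa$ cones are recorded per camera, and the surviving pools are $\kappa$-spread. The cone search involves only $15$ unknowns and takes polynomially many arithmetic operations. In the exact setting it suffices to try one cone through each set of at most $14$ candidates. Voting takes $O(b^3)$ operations per triangle of $G$.

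\section{Theory at a Glance}

This section states the general results, which are proved in Appendix~\ref{app}. Their source is a finite rigidity theorem.

\begin{theorem}[Coplanarity implies realizability]\label{thm:rigid}
There is an absolute constant $m\ge15$ with the following property. Consider a direction field in general position on a complete tripartite graph with at least $m$ cameras in each class. If every triangle is exactly consistent, then one configuration exactly realizes the whole field.
\end{theorem}

Below, $\theta$ is an absolute constant. Both of the next theorems hold in the exact setting, and in the noisy setting whenever
\begin{equation}\label{eq:noise}
\sigma\le(\eta\tau)^{\theta}.
\end{equation}
In particular, the tolerated noise does not depend on $n$, $\Delta$, or the amount of corruption.

\begin{theorem}[Cameras or quartics]\label{thm:structure}
Let $\eps\in(0,\frac12]$ and $\kappa=(\eps/b)^\theta$. For every graph and all pools, there are at most $b/\kappa$ quartic cones at each camera, and at most $b^{24}\eps^{-7}n/\Delta$ patches, such that all but $\eps n\Delta^2$ consistent candidate triangles satisfy one of the following.
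\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item The triangle is realized by one of the patches.
\item One of its candidates is close to one of the cones at an endpoint of its edge.
\end{enumerate}
If the pools are $\kappa$-spread, no cones are needed.
\end{theorem}

On the complete graph, the number of configurations is therefore independent of $n$. For comparison, realizing separately the triangles on each edge uses order $n^2$ configurations.

For recovery, call some edges \emph{clean} and designate one candidate on each as its \emph{inlier}. All other candidates are arbitrary. An edge is \emph{$a$-witnessed} if it is clean and lies in at least $a\Delta$ triangles of clean edges whose inliers are consistent. Let $W$ be any set of candidates regarded as wrong, such as those far from the true direction.

\begin{theorem}[Adversarial recovery]\label{thm:recovery}
Let $a,\eps\in(0,\frac12]$, and put
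\[
\delta=a\eps/12,\qquad \kappa=(\delta/b)^\theta,\qquad \gamma=(\delta/b^3)^7 .
\]
Suppose that no quartic cone is close to more than $\omega$ inliers at any camera, and that $\Delta\ge10\,\omega b/(\kappa a\eps)$. Then one of the following holds.
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item Algorithm~\ref{alg} returns a candidate outside $W$ on all but $\eps n\Delta$ of the $a$-witnessed edges.
\item A single patch realizes at least $\gamma\Delta^2$ of the returned candidates that belong to $W$.
\end{enumerate}
\end{theorem}

For exact true directions in general position, $\omega=14$, so a sufficiently large constant degree is enough. The adversary may see the cameras and the graph, and may give wrong candidates perfect keypoint support. To defeat the sweep, it must supply a false camera configuration with order $\Delta^2$ supporting edges. Some alternative of this kind is unavoidable, since a second configuration as well supported as the first cannot be distinguished from it.

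\section{A Worst-Case Stress Test}

The following example shows that the quartic alternative is necessary. Put
\[
q(u,v)=(u-v)(u^2-uv+v^2),\qquad F(u,v)=\Big(\frac1u,\ \frac1v,\ q(u,v)\Big),
\]
and let $M(w_1,w_2,w_3)=(-w_2,\,w_1-w_2,\,w_3)$. Label the three classes of $K_{N,N,N}$ by distinct numbers $x$, $y$, $z$ in small fixed intervals around $2$, $3$, $4$, respectively. Up to normalization, define
\begin{equation}\label{eq:ghost}
g_{xy}=F(x,y),\qquad g_{yz}=MF(y,z),\qquad g_{zx}=M^2F(z,x).
\end{equation}

\begin{theorem}[Degree four is optimal]\label{thm:ghost}
The field~\eqref{eq:ghost} has the following properties in the exact setting.
\begin{enumerate}[nosep,label=\textup{(\roman*)}]
\item All $N^3$ triangles are consistent, with angles bounded away from degeneracy uniformly in $N$.
\item At every camera, each cubic cone contains at most $24$ directions.
\item Every configuration realizes at most $9N^{3/2}$ of the $3N^2$ directions.
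\item For $N\ge5$, the field is a fixed point of the TriDE update, for any positive triangle weights and any pools containing it.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $MF(y,z)=(-\frac1z,\frac1y-\frac1z,q(y,z))$ and $M^2F(z,x)=(\frac1x-\frac1z,-\frac1z,q(z,x))$. We claim that
\begin{equation}\label{eq:identity}
(x+y-z)\,g_{xy}+(y+z-x)\,g_{yz}+(z+x-y)\,g_{zx}=0 .
\end{equation}
The first coordinate is $2x/x-2z/z=0$ and the second is $2y/y-2z/z=0$. The third is the cyclic sum of
\[
(x+y-z)q(x,y)=(x^4-y^4)+(xy^3-zx^3)+(y^3z-x^3y)+2(x^2yz-xy^2z),
\]
and each bracket has cyclic sum zero. At $(2,3,4)$ the three vectors are $(\frac12,\frac13,-7)$, $(-\frac14,\frac1{12},-13)$ and $(\frac14,-\frac14,24)$. They are pairwise nonparallel, so (i) follows by continuity.

(ii) For fixed $v$, the coordinates of $uF(u,v)$ are polynomials in $u$ of degrees $0,1,4$. The ten cubic monomials in these coordinates have distinct degrees, all at most $12$. A nonzero cubic form therefore vanishes for at most $12$ values of $u$. Likewise, a nonzero linear form vanishes for at most $4$. The same holds with $u$ and $v$ exchanged, and after applying $M$ or $M^2$. Each camera sees two such families.

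(iii) For $u\ne u'$, the coordinates of $v\,F(u,v)\times F(u',v)$ are
\[
q(u',v)-q(u,v),\qquad v\Big(\frac{q(u,v)}{u'}-\frac{q(u',v)}{u}\Big),\qquad \frac1u-\frac1{u'} .
\]
Their degrees in $v$ are $2,4,0$. If a configuration realizes the directions on both $uv$ and $u'v$, then $t_u-t_{u'}$ is nonzero and orthogonal to this vector. This is possible for at most four $v$. Hence, in each of the three bipartite graphs of realized edges, the degrees $d_v$ satisfy $\sum_v d_v(d_v-1)\le4N^2$. Convexity gives $\sum_v d_v\le2N^{3/2}+N\le3N^{3/2}$.

(iv) TriDE minimizes a positively weighted sum of the distances from a candidate to the planes of its incident triangles. By the linear case of (ii), these planes are not all equal when $N\ge5$. The current direction is thus the only one with score zero.
\end{proof}

The coefficients in~\eqref{eq:identity} are positive, so the example also passes the oriented triangle test of~\cite{aab}.

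For large $N$, the example refutes all three theorems with cubics in place of quartics. For Theorem~\ref{thm:rigid} this is immediate. For Theorem~\ref{thm:structure}, boundedly many cubic cones per camera account for $O(N^2)$ triangles, and boundedly many patches account for $O(N^{5/2})$.

For Theorem~\ref{thm:recovery}, take true cameras whose coordinates are algebraically independent over the field generated by the labels. Put both~\eqref{eq:ghost} and the true direction in each pool, but omit the true direction on a perfect matching between each two classes. No triangle mixing the two kinds of candidate is consistent. A cubic cone contains at most $24+9$ candidates at a camera, so a cubic filter deletes nothing. Every clean edge has at least $N-2$ witnesses. Yet the false direction wins on every edge, with score $N$ against at most $N-1$. By (iii), alternative (b) fails as well.

\section{Conclusion and Limitations}

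Triangle coplanarity certifies camera geometry at every constant level of agreement, up to one obstruction: concentration of directions on quartic cones. The degree cannot be lowered.

The constants $m$ and $\theta$ come from compactness arguments. We have not computed them, and the filter is not intended as a practical implementation. Theorem~\ref{thm:recovery} concerns Algorithm~\ref{alg} rather than the original weighted update, and it recovers almost all witnessed edges rather than all of them. The results are informative when triangles are numerous relative to $n\Delta^2$. This includes geometric graphs of large constant degree, but not very sparse Erd\H{o}s--R\'enyi graphs. Planar motion falls under the quartic alternative, as it must, since every triangle of coplanar directions satisfies~\eqref{eq:det}. We do not classify all the consistent fields that lie on quartics.

\appendix
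\section{Theory: From Coplanar Triangles to Cameras}\label{app}

Section~\ref{app:alg} proves the quartic bound for algebraic families of directions. Section~\ref{app:finite} deduces Theorem~\ref{thm:rigid}. Section~\ref{app:count} adds noise and passes to arbitrary graphs, and Section~\ref{app:final} completes the proofs.

Besides elementary algebraic geometry, first-order compactness and quantifier elimination, we use three standard facts.
\begin{enumerate}[nosep,label=(F\arabic*)]
\item Finitely many points of an irreducible complex projective variety of positive dimension lie on an irreducible curve in it. This follows from Bertini's theorem; see~\cite{cp}.
\item An irreducible complex plane curve other than a line is the dual of its dual curve~\cite[Lecture 15]{harris}.
\item A positive nondecreasing semialgebraic function $\Phi$ on $(0,\frac12]$ satisfies $\Phi(s)>s^{c}$ for some constant $c>0$ and all $s$~\cite[Section 2.6]{bcr}.
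\end{enumerate}

\subsection{Algebraic families}\label{app:alg}

Here directions are points of $\PP^2=\PP^2(\CC)$. Write $P\vee P'$ for the line through two distinct points. The lines through a point $P$ form its \emph{pencil}, which is a line in the dual plane.

\begin{definition}
A \emph{triangle family} consists of irreducible projective varieties $X,Y,Z$ of positive dimension and rational maps
\[
A:X\times Y\dashrightarrow\PP^2,\qquad B:Y\times Z\dashrightarrow\PP^2,\qquad C:Z\times X\dashrightarrow\PP^2
\]
whose values at a generic $(x,y,z)$ are three distinct points of a line $L(x,y,z)$. Its six \emph{stars} are the closures of the images of $A(x,\cdot)$, $A(\cdot,y)$, and so on, where the fixed argument is generic. The \emph{chords} of a generic pair $(z,z')$ are the lines
\[
\mu_X(x)=C(z,x)\vee C(z',x),\qquad \mu_Y(y)=B(y,z)\vee B(y,z').
\]
The class $Z$ is \emph{perspective} if all chords of a generic pair, of both kinds, pass through one point. The same definitions apply to $X$ and $Y$.
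\end{definition}

For true cameras, the common point is the direction of the baseline between $z$ and $z'$.

\begin{proposition}[Quartic bound]\label{prop:alg}
If no star of a triangle family lies on a quartic curve, then one of $X,Y,Z$ is perspective.
\end{proposition}

Suppose for a contradiction that no star lies on a quartic and no class is perspective. We make two reductions and then prove three lemmas under this assumption.

\paragraph{Reduction to curves.}
Choose $15$ points in each of $X,Y,Z$, jointly generic. Our assumptions are witnessed by open conditions on this tuple. The maps are defined and their values on a triangle are distinct. For each star, a $15\times15$ determinant of vectors $\nu(\cdot)$ is nonzero. For each class, some three chords of one pair are not concurrent.

By (F1), choose an irreducible curve through the $15$ points of each class. The same conditions hold generically on these curves. After normalizing, we may assume that $X,Y,Z$ are smooth projective curves. Every star is then an irreducible curve of degree at least five.

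\paragraph{Generic points.}
Let $k\subset\CC$ be a countable algebraically closed field over which everything is defined. For a tuple $u$, let $\kk{u}$ be the algebraic closure of $k(u)$ in $\CC$. A point of an irreducible variety is \emph{generic over} such a field if it lies on no proper subvariety defined over that field. On a curve, this just means that the point is not defined over the field. Without qualification, generic means generic over $k$. Generic points are conjugate under automorphisms of $\CC$ fixing the field, so they have the same algebraic properties.

Each of $A,B,C$ is undefined at only finitely many points, all defined over $k$. Collinearity holds wherever the three values are defined. We use the following observation twice.
\begin{quote}
$(*)$ Let $k_1\subset k_2$ be algebraically closed. Suppose a point $P$ is defined over $k_2$ but not over $k_1$. Then a line through $P$ that is not defined over $k_2$ is a generic line over $k_1$.
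\end{quote}
Indeed, the smallest $k_1$-subvariety of the dual plane containing this line is irreducible and contains the pencil of $P$. It cannot equal that pencil, so it is the whole dual plane.

For generic $(x,y,z)$, the line $L(x,y,z)$ is not defined over $\kk{x,y}$. Otherwise it would contain the whole star of $C(\cdot,x)$. The point $A(x,y)$ is defined over neither $\kk x$ nor $\kk y$. By $(*)$,
\begin{equation}\label{eq:generic}
L(x,y,z)\text{ is a generic line over }\kk x,\text{ and also over }\kk y .
\end{equation}

\paragraph{Removing repeated cameras.}
Since $L$ depends on $x$, there are $k$-points $x_1,x_2$ such that, as rational maps,
\[
B(y,z)=\big(A(x_1,y)\vee C(z,x_1)\big)\cap\big(A(x_2,y)\vee C(z,x_2)\big).
\]
In the same way, $C$ is a rational function of $A$, $B(y_1,\cdot)$ and $B(y_2,\cdot)$ for some $k$-points $y_1,y_2$. Thus $C(\cdot,x_1),C(\cdot,x_2)$ generate the same subfield of $k(Z)$ as $B(y_1,\cdot),B(y_2,\cdot)$. Both $B$ and $C$ descend to the curve with this function field. Replace $Z$ by that curve, and do the same for $X$ and $Y$. The assumptions are unchanged. Now a generic point $z$ is determined by the map $C(z,\cdot)$, and also by the map $B(\cdot,z)$. The corresponding statements hold in the other classes.

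\begin{lemma}[Common chords]\label{lem:chord}
For generic $(z,z')$, the images of $\mu_X$ and $\mu_Y$ are the same irreducible curve $\Lambda$ in the dual plane, and $\Lambda$ is not a line.
\end{lemma}

\begin{proof}
Take a generic triple $(x,y,z_0)$ and put $\lambda=L(x,y,z_0)$. Let $S$ be the set of $z$ that are generic over $\kk{x,y}$ and satisfy $L(x,y,z)=\lambda$.

By~\eqref{eq:generic}, $\lambda$ meets the star of $C(\cdot,x)$ in at least five distinct points. Consider such a point $C(z,x)$ other than $A(x,y)$. Then $z$ is generic over $\kk{x,y}$, since otherwise $\lambda$ would be defined over that field. Hence $z\in S$. So $C(\cdot,x)$ is nonconstant on $S$, and likewise $B(y,\cdot)$ is nonconstant on $S$.

If two functions on a set are nonconstant, some pair of points is separated by both. Choose such a pair $z,z'\in S$. Then $\lambda=\mu_X(x)=\mu_Y(y)$ for this pair. The line $\lambda$ is defined over $\kk{x,z,z'}$ and has transcendence degree two over $\kk x$. Therefore $(x,z,z')$ is generic. Similarly, $(y,z,z')$ is generic.

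The maps $\mu_X,\mu_Y$ are nonconstant because no star is a line. Thus $\lambda$ is a generic point of both image curves over $\kk{z,z'}$, and the curves coincide. If $\Lambda$ were a line, $Z$ would be perspective.
\end{proof}

\begin{lemma}[Birational stars]\label{lem:bir}
Each of the six maps defining the stars is birational onto its image.
\end{lemma}

\begin{proof}
By symmetry, consider $C(\cdot,x)$ with $x$ generic. If it is not birational, there are $z\ne z'$, each generic over $\kk x$, with $C(z,x)=C(z',x)=:P$. The point $z'$ is defined over $\kk{x,z}$.

If $z'$ were defined over $\kk z$, then $x$ would be generic over $\kk{z,z'}$. This would give $C(z,\cdot)=C(z',\cdot)$ and hence $z=z'$. So $(z,z')$ is generic. Counting transcendence degrees shows that $x$, and therefore $P$, is defined over $\kk{z,z'}$.

For $y$ generic over $\kk{z,z'}$, the line $A(x,y)\vee P$ contains both $B(y,z)$ and $B(y,z')$. Thus $\mu_Y(y)$ passes through $P$. This makes $\Lambda$ a line, contrary to Lemma~\ref{lem:chord}.
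\end{proof}

Now fix a generic pair $(z,z')$ and put $k'=\kk{z,z'}$. Let $\lambda$ be a point of $\Lambda$ generic over $k'$. Define
\begin{align*}
X_0&=\{x: C(z',x)\in\lambda,\ C(z,x)\in\lambda\},& X_1&=\{x: C(z',x)\in\lambda,\ C(z,x)\notin\lambda\},\\
Y_0&=\{y: B(y,z')\in\lambda,\ B(y,z)\in\lambda\},& Y_1&=\{y: B(y,z')\in\lambda,\ B(y,z)\notin\lambda\}.
\end{align*}
Since $\Lambda$ is not a line, $\lambda$ contains no point defined over $k'$. Every element of these four sets is therefore generic over $k'$. By Lemma~\ref{lem:chord}, $X_0$ and $Y_0$ are nonempty.

\begin{lemma}[Two matchings]\label{lem:match}
Each of $X_0\times Y_1$ and $X_1\times Y_0$ is a union of two matchings. In particular, if one of these products is nonempty, both of its factors have at most two elements.
\end{lemma}

\begin{proof}
By symmetry, take $(x,y)\in X_0\times Y_1$. If $B(y,z')\ne C(z',x)$, collinearity at $(x,y,z')$ puts $A(x,y)$ on $\lambda$. It also lies on $B(y,z)\vee C(z,x)$, which meets $\lambda$ only at $C(z,x)$. Consequently,
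\[
\text{(I)}\quad B(y,z')=C(z',x)\qquad\text{or}\qquad\text{(II)}\quad A(x,y)=C(z,x).
\]
Relation (I) is a matching, because $B(\cdot,z')$ and $C(z',\cdot)$ are birational and the points are generic over $k'$.

In (II), the point $C(z,x)$ is not defined over $\kk x$. Since $A(x,\cdot)$ is birational, each $x$ has at most one partner $y$, and that partner is defined over $\kk{x,z}$.

Suppose that distinct $x_1,x_2\in X_0$ have the same partner $y$ in (II). The pair $(y,z)$ is generic, and $A\ne C$ at generic triples. Hence $x_2$ is defined over $\kk{y,z}\subset\kk{x_1,z}$. By birationality, $C(z,x_1)\ne C(z,x_2)$. The line $\lambda$ through these two points is then defined over $\kk{x_1,z}$. But $\lambda$ contains $C(z',x_1)$, and $z'$ is generic over that field. So $\lambda$ contains the whole star of $C(\cdot,x_1)$, which is impossible. Thus (II) is also a matching.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
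We first show that
\begin{equation}\label{eq:lambda}
\lambda\text{ is a generic line over }\kk{z'}.
\end{equation}
Take $y\in Y_0$. The line $\lambda$ passes through $B(y,z')$, which is not defined over $\kk{z'}$. It also contains $B(y,z)$, a generic point over $\kk{y,z'}$ of the star of $B(y,\cdot)$. Hence $\lambda$ is not defined over $\kk{y,z'}$, and $(*)$ gives~\eqref{eq:lambda}.

Next we show that $X_1$ is nonempty. Take $x$ generic over $k'$ and let $P=C(z',x)$. The pencil of $P$ meets $\Lambda$ at the smooth point $\mu_X(x)$. Suppose there is no other intersection point. Since $\deg\Lambda\ge2$, the pencil is then tangent to $\Lambda$, so $P$ lies on the dual curve of $\Lambda$. As $P$ is a generic point of the star of $C(z',\cdot)$, the dual curve equals this star. By (F2), $\Lambda$ is defined over $\kk{z'}$, contradicting~\eqref{eq:lambda}.

So some $\lambda'\in\Lambda$ other than $\mu_X(x)$ passes through $P$, and it does not contain $C(z,x)$. It is not defined over $k'$, since otherwise it would contain the star of $C(z',\cdot)$. Thus $\lambda'$ is conjugate to $\lambda$ over $k'$, and $X_1$ is nonempty.

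Lemma~\ref{lem:match} now gives $|Y_0|\le2$. Since $X_0$ is nonempty, it also gives $|Y_1|\le2$. By~\eqref{eq:lambda}, the degree of the star of $B(\cdot,z')$ equals its number of distinct points on $\lambda$. This number is at most
\[
|Y_0|+|Y_1|\le4 .
\]
Every star has degree at least five, so we have a contradiction.
\end{proof}

\subsection{Finite rigidity}\label{app:finite}

We prove Theorem~\ref{thm:rigid} over $\CC$, using the bilinear dot and cross products. This implies the real statement. For a real field, the realization equations are linear with real coefficients. If some complex solution has $t_i\ne t_j$ on every edge, then so does a generic real solution.

\begin{lemma}[Extension]\label{lem:extend}
Consider a consistent field in general position on a complete tripartite graph whose classes have at least $15$ cameras. If some $K_{15,15}$ between two classes is realizable, then the whole field is realizable.
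\end{lemma}

\begin{proof}
Suppose locations $t_i$, $t_j$ realize the complete bipartite graph between subsets $I,J$ of two classes, each of size at least $15$. Let a camera of the third class have directions $c_i$ to $I$ and $d_j$ to $J$. Consistency gives $\det(t_i-t_j,c_i,d_j)=0$, that is,
\begin{equation}\label{eq:meet}
(t_i\times c_i)\cdot d_j+(t_j\times d_j)\cdot c_i=0 .
\end{equation}
By general position, three of the $d_j$ are linearly independent. Solving the corresponding three equations gives a matrix $S$ with $t_i\times c_i=Sc_i$ for all $i\in I$. Hence $c_i^\top Sc_i=0$. The $c_i$ lie on no conic, so $S$ is skew-symmetric, and $Sc=t\times c$ for some vector $t$.

It follows that $(t_i-t)\times c_i=0$. Substituting into~\eqref{eq:meet} gives $((t_j-t)\times d_j)\cdot c_i=0$. The $c_i$ span $\CC^3$, so $(t_j-t)\times d_j=0$. If $t=t_i$, the direction on $ij$ would be parallel to $d_j$, contrary to consistency. Similarly $t\ne t_j$. Thus $t$ is a valid location for the new camera.

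Starting from the given $K_{15,15}$, locate the entire third class in this way. Use that class and $J$ to locate the entire class of $I$. Finally, use these two full classes to locate the class of $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Suppose the theorem fails for every $m$. By Lemma~\ref{lem:extend}, there are arbitrarily large consistent fields in general position in which no $K_{15,15}$ between two classes is realizable. These are first-order conditions. By compactness, there is such a field with three countably infinite classes over a countable algebraically closed field of characteristic zero. Embed the latter in $\CC$; quantifier elimination shows that the conditions persist. The directions at each camera are pairwise distinct, since any $14$ points lie on a quartic.

Fix two \emph{anchors} in each class. The \emph{code} of any other camera is the point of $(\PP^2)^4$ formed by its directions to the four anchors in the other classes. Cameras of one class have distinct codes. If $i,j$ are in different classes and $l,l'$ are the anchors of the third, then
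\begin{equation}\label{eq:code}
g_{ij}=(g_{il}\vee g_{jl})\cap(g_{il'}\vee g_{jl'}),
\end{equation}
unless the two lines coincide. In that case $g_{ij}$ lies on $g_{il}\vee g_{il'}$. For fixed $i$, this happens for at most $14$ values of $j$, and vice versa.

Let $X$ be a minimal Zariski-closed set containing infinitely many codes from the first class. It is irreducible and has positive dimension, and each proper closed subset contains only finitely many of these codes. Define $Y$ and $Z$ likewise. Formula~\eqref{eq:code} defines rational maps $A,B,C$ on the three products.

Every nonempty open subset of $X^{15}\times Y^{15}\times Z^{15}$ contains the codes of $45$ distinct cameras for which~\eqref{eq:code} is valid on every edge. To find them, choose the cameras one at a time; each step excludes only finitely many choices. Therefore every constructible condition satisfied by all such camera tuples holds generically. In particular, $A,B,C$ form a triangle family, no star lies on a quartic, and a generic $K_{15,15}$ between any two classes is not realizable.

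By Proposition~\ref{prop:alg}, we may assume that $Z$ is perspective. Fix generic $z,z'$, and let the nonzero vector $p$ represent the common point of their chords. For generic $x$, the points $C(z,x)$, $C(z',x)$ and $[p]$ are distinct and collinear. Hence there is a vector $t_x$ such that $t_x$ represents $C(z,x)$ and $t_x-p$ represents $C(z',x)$. Define $t_y$ in the same way from $B$.

For generic $(x,y)$, the vector $t_x-t_y$ is nonzero because $B(y,z)\ne C(z,x)$. It represents a point of both $L(x,y,z)$ and $L(x,y,z')$. These lines are distinct because no star is a line, and they meet at $A(x,y)$. Thus the locations $t_x,t_y$ realize a generic $K_{15,15}$, a contradiction.
\end{proof}

\subsection{Stability and counting}\label{app:count}

An \emph{octahedron} in $G$ is a homomorphism from $K_{2,2,2}$, whose classes we label $\{x_0,x_1\}$, $\{y_0,y_1\}$, $\{z_0,z_1\}$. Its \emph{seed} is $(x_0,y_0,z_0)$ and its \emph{opposite face} is $(x_1,y_1,z_1)$. Consider a direction field, with a sign fixed on each edge, whose directions are pairwise nonparallel on each face.

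To \emph{triangulate} a camera $w$ from located cameras $u,v$, place it at the point of $t_u+\R g_{uw}$ nearest to $t_v+\R g_{vw}$. Set $t_{x_0}=0$ and $t_{y_0}=g_{x_0y_0}$, and triangulate $z_0$ from $x_0,y_0$. Then triangulate
\begin{equation}\label{eq:tri}
x_1\text{ from }y_0,z_0,\qquad y_1\text{ from }z_0,x_0,\qquad z_1\text{ from }x_0,y_0 .
\end{equation}
The \emph{defect} of the octahedron is the maximum of $\sin\angle(g_{ij},t_i-t_j)$ over the three edges of its opposite face. A term with $t_i=t_j$ counts as $1$.

\begin{lemma}[Stability]\label{lem:stable}
There is an absolute constant $\theta_1$ with the following property. Consider a direction field on $K_{2m,2m,2m}$ whose triangles are all consistent in the noisy setting, with $\sigma\le(\eta\tau)^{\theta_1}$. Suppose that $|\det(\nu(g_1),\dots,\nu(g_{15}))|\ge\eta^{15}$ for every $15$ edges at one camera. Then each sub-octahedron with six distinct cameras has defect less than $\tau$.
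\end{lemma}

\begin{proof}
By symmetry, fix one sub-octahedron. The unit-vector fields on this graph form a compact semialgebraic set. Let $f$ be the largest absolute triangle determinant. Let $h$ be the minimum of all the absolute $15\times15$ determinants and all the values $\|g\times g'\|$ on triangles. Where $h>0$, let $D$ be the defect. For $s\in(0,\frac12]$, put
\[
\Phi(s)=\inf\{f: h\ge s,\ D\ge s\},\qquad \inf\varnothing=1 .
\]
This function is semialgebraic and nondecreasing.

Suppose $\Phi(s)=0$. Then a sequence of fields with $D\ge s$ converges to a field with $f=0$ and $h\ge s$. By Theorem~\ref{thm:rigid}, the limit is exactly realizable. After a translation and a nonzero scaling, its locations on the octahedron are the triangulated ones. So $D$ vanishes at the limit and is continuous there, a contradiction.

Thus $\Phi$ is positive, and (F3) gives $\Phi(s)>s^{c}$. Take $s=\eta^{15}\tau$ and $\theta_1=15c$. The given field has $h\ge s$ and $f\le s^c$, so $D<s\le\tau$.
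\end{proof}

For a connected graph $H$ with $v$ vertices, there are at most $n\Delta^{v-1}$ homomorphisms $H\to G$. The \emph{density} of a family of homomorphisms is its size divided by $n\Delta^{v-1}$.

\begin{lemma}[Cloning]\label{lem:clone}
Let $H$ and $H-u$ be connected, and let $\mathcal H$ be a family of density $\rho$. Replace $u$ by $r$ copies with the same neighbors. The homomorphisms for which each copy gives a member of $\mathcal H$ have density at least $\rho^r$.
\end{lemma}

\begin{proof}
There are at most $n\Delta^{v-2}$ homomorphisms $\varphi$ of $H-u$. If $\varphi$ has $N_\varphi$ extensions in $\mathcal H$, convexity gives
\[
\sum_\varphi N_\varphi^r\ge\frac{(\rho n\Delta^{v-1})^r}{(n\Delta^{v-2})^{r-1}}=\rho^r n\Delta^{v+r-2}.\qedhere
\]
\end{proof}

\begin{proposition}[One large patch]\label{prop:patch}
There is an absolute constant $\theta$ such that the following holds in the exact setting, and in the noisy setting under~\eqref{eq:noise}. Let $\delta\in(0,\frac12]$, and let the pools be $\kappa$-spread with $\kappa\le(\delta/b)^\theta$. If $T$ is any set of at least $\delta n\Delta^2$ consistent candidate triangles, then some patch realizes at least $(\delta/b^3)^7\Delta^3$ members of $T$ on distinct triangles of $G$.
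\end{proposition}

\begin{proof}
Start in the noisy setting, with $\theta\ge\theta_1$. Choose one candidate uniformly from each nonempty pool, and discard edges with empty pools. Each member of $T$ is retained with probability at least $b^{-3}$. Fix a choice retaining at least $\delta_0n\Delta^2$ members, where $\delta_0=\delta/b^3$, and let $T$ now denote those members. The resulting field is $\kappa$-spread, and $\kappa\le\delta_0^{\theta/3}$.

The ordered triangles of $T$ have density $\rho\ge6\delta_0$. Applying Lemma~\ref{lem:clone} three times shows that the octahedra with all eight faces in $T$ have density at least $\rho^8$. Call such an octahedron \emph{bad} if its defect is at least $\tau$, and \emph{good} otherwise. Let $\beta$ be the density of bad octahedra.

\emph{Few octahedra are bad.} Clone each of the six vertices $m$ times. This gives a family of homomorphisms from $K_{2m,2m,2m}$ of density at least $\beta^{m^6}$. In each, all triangles are consistent and some sub-octahedron is bad. Apply Lemma~\ref{lem:stable} to the pulled-back field. Some vertex $u$ has $15$ incident edges whose vectors $\nu(g)$ have absolute determinant less than $\eta^{15}$. In a fixed ordering, one of these vectors, say on the edge $uw$, is then at distance less than $\eta$ from the span of the preceding ones.

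There are at most $c_1=15(6m)^{16}$ choices of $u$, the $15$ edges and $w$. Fix them, and choose the images of all vertices except $w$, in at most $n\Delta^{6m-2}$ ways. The preceding vectors are now determined. There are at most $14$ of them, so some unit vector $Q$ is orthogonal to them all. The direction on $uw$ must satisfy $|Q(g)|<\eta$, which leaves at most $\kappa\Delta$ images for $w$. Hence
\[
\beta^{m^6}\le c_1\kappa .
\]
Take $\theta\ge3(9m^6+\log_2c_1)$. Since $\delta_0\le\frac12$, this gives $\beta\le\delta_0^9\le\rho^8/2$.

\emph{One seed gives a large patch.} There are at least $\rho^8n\Delta^5/2$ good octahedra and exactly $\rho n\Delta^2$ seeds. Some seed $(x_0,y_0,z_0)$ therefore has at least $\rho^7\Delta^3/2$ ordered opposite faces that form good octahedra with it. Fix the three seed locations as reference points.

Color the cameras independently and uniformly with three colors. Locate each camera by the first, second or third rule in~\eqref{eq:tri}, according to its color, whenever that rule is defined. Every located camera is adjacent to $x_0$ or $y_0$, so this is a patch.

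A good opposite face receives the three colors in the correct order with probability $1/27$, and it is then realized. A triangle can be correctly colored in at most one order. Some coloring therefore realizes at least $\rho^7\Delta^3/54\ge\delta_0^7\Delta^3$ distinct members of $T$.

\emph{The exact setting.} At any camera, candidates on more than $\kappa\Delta$ distinct edges have vectors $\nu(g)$ spanning $\R^{15}$. There are finitely many such sets. For small enough $\eta$, the pools are therefore $\kappa$-spread in the noisy sense, and the members of $T$ are consistent with $\sigma=0$. Take $\tau$ smaller than all of the finitely many nonzero defects. Good octahedra then have defect zero, so the same argument gives exact realization.
\end{proof}

\subsection{Structure and recovery}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Run the filter of Algorithm~\ref{alg}. It records at most $b/\kappa$ cones per camera, and none if the pools are already $\kappa$-spread. Every triangle containing a deleted candidate satisfies (b).

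Let $T$ be the set of remaining consistent candidate triangles. While $|T|>\eps n\Delta^2$, apply Proposition~\ref{prop:patch} with $\delta=\eps$, and remove from $T$ the triangles realized by the patch. Each step removes at least $(\eps/b^3)^7\Delta^3$ of at most $b^3n\Delta^2$ triangles. There are at most $b^{24}\eps^{-7}n/\Delta$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
The filter deletes at most $r=\omega nb/\kappa$ inliers. Each deleted inlier lies in at most $\Delta$ triangles, and each such triangle is a witness for two other edges. Call an edge \emph{damaged} if it loses its inlier or more than $a\Delta/2$ of its witnesses. The number of damaged edges is at most
\[
r+\frac{4r}{a}\le\frac{5r}{a}\le\frac{\eps n\Delta}{2}.
\]
On an undamaged $a$-witnessed edge, the inlier has score at least $a\Delta/2$. So does the returned candidate.

If (a) fails, more than $\eps n\Delta/2$ undamaged $a$-witnessed edges return a member of $W$. Let $T$ consist of the surviving consistent candidate triangles that contain a returned member of $W$. Each triangle has three edges, so
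\[
|T|\ge\frac13\cdot\frac{\eps n\Delta}{2}\cdot\frac{a\Delta}{2}=\delta n\Delta^2 .
\]
The surviving pools are $\kappa$-spread. By Proposition~\ref{prop:patch}, one patch realizes at least $\gamma\Delta^3$ members of $T$ on distinct triangles of $G$. Each edge lies in at most $\Delta$ triangles. The patch therefore realizes at least $\gamma\Delta^2$ returned members of $W$, which is (b).
\end{proof}

\end{document}
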